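\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\BP}{\mathrm{BP}}
\newcommand{\MR}{\mathrm{MR}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\atanh}{atanh}

\title{Opinion formation with bounded memory: Sharp connectivity thresholds for identifying reliable sources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An observer who knows one source of information and judges the others through a noisy signed network can lose track of the truth as the network grows. We determine what prevents this on an Erd\H{o}s--R\'enyi network with $N$ sources, average degree $k=N^{o(1)}$ and fixed noise $0<r<1/2$. First, every local rule has vanishing expected overlap with the truth unless the product of $k$ and the thinking time is at least of order $\log N$. We then solve the case of a single pass, in which a visited source is known only through the opinion attached to it. Among all such rules with $N^{o(1)}$ possible opinions, the best expected overlap is asymptotically $(1-k_{\BP}/k)_+$, where $k_{\BP}=4r(1-r)(1-2r)^{-2}\log N$. Belief propagation reaches this value up to a global sign. That sign is wrong with positive probability, and a variant with $O(\log^2N)$ opinions removes the defect. For $r<1/4$, the majority rule obeys the same law with $k_{\MR}=\frac{\pi}{2}r^2(1-2r)^{-2}\log^2N$, and no binary rule that respects the balance symmetry has a lower threshold. Finally, with $11\le L\le\log^\kappa N$ opinions and $\kappa<1$ fixed, the critical degree has order $(\log N/\log\log N)^2/L$.
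\end{abstract}

\textbf{keywords:} Belief propagation, Signed network, Majority rule, Bounded memory, Phase transition

\section{Introduction}

People seldom check a source of information directly. They judge it by who endorses it and who attacks it. When trust is extended in this way from a single starting point, one misleading relation can corrupt every judgment built on it. It is therefore important to know how much effort keeps opinions tied to the truth when the sources are many.

Medo, Mariani and L\"u \cite{medo} turned this question into a model in which an observer explores a random signed network from a seed. With $N$ sources and noise $r$, copying a random neighbor gives an overlap with the truth of order $N^{-2r}$. They left open whether the majority rule (MR) keeps a positive overlap at small noise and large degree, and they called for an understanding of the trade-off between robustness and cognitive cost. Further heuristics were compared with Bayesian inference in \cite{meng}. Fenoaltea and Lage-Castellanos \cite{source} introduced graded opinions, updated by belief propagation (BP), and a thinking time $\tau$ that counts the visits per source. They studied the equilibria of BP and MR by stability analysis and simulation. They left open the large-$N$ behavior at finite $\tau$, and conjectured that every local heuristic is fragile to the number of sources.

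Several related models are understood rigorously. With unrestricted access to the network, inference is possible at constant degree \cite{saade}. Rules of bounded radius, on the other hand, need a positive density of side information in sparse block models \cite{kms,wu}. On a tree, messages with few values cannot reach the threshold of BP \cite{jain}. The processes closest to ours are noisy broadcasting on random recursive trees \cite{adlv}, majority voting on recursive networks with a fixed number of parents \cite{bdl}, and the early stages of spreading with error correction \cite{bms}. In the opinion model, however, the number of informed neighbors grows during the exploration. The signal is first diluted by a power of $N$ and then amplified, and the outcome depends on the exact balance between the two effects.

Here we compute this balance for BP and MR, and bound it for whole classes of rules. We prove that, at fixed degree and thinking time, every local rule has vanishing expected overlap. This answers the finite-time question of \cite{source} and the majority question of \cite{medo}. Our main results concern a single pass at degree $k=N^{o(1)}$, for rules that know a visited source only through its opinion. We obtain the exact limiting overlap of BP and show that no rule with $N^{o(1)}$ possible opinions has a lower threshold. For $r<1/4$ we do the same for MR among balanced binary rules. We then find the order of the critical degree for rules with $11\le L\le\log^\kappa N$ opinions, $\kappa<1$.

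These results put a number on the value of graded opinions. In a single pass, an observer who records degrees of confidence needs of order $\log N$ relations per source. One who applies the majority rule, at noise below $1/4$, needs of order $\log^2N$.

\section{Opinion formation processes}

\subsection{The basic framework}

We use the model of \cite{source}. Each pair of the $N$ nodes is linked independently with probability $p=k/(N-1)$. The types $s_i\in\{-1,1\}$ are independent and uniform. A link shows the sign $J_{ij}=s_is_j\zeta_{ij}$, where the $\zeta_{ij}$ are independent and equal $-1$ with probability $r$ and $+1$ otherwise. Throughout the paper,
\[
0<r<1/2\ \text{ is fixed},\qquad \theta:=1-2r,\qquad 1\le k=N^{o(1)},\qquad N\to\infty .
\]
The observer knows the type of a seed $i^*$, which counts as visited, and proceeds as follows.
\begin{enumerate}
\item In the \emph{first pass}, the observer repeatedly visits a uniformly chosen unvisited node that has a visited neighbor, until no such node is left.
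\item In each of $\lfloor(\tau-1)(N-1)\rfloor$ further steps, a uniform node other than $i^*$ is drawn. It is visited again if it was reached in the first pass.
\end{enumerate}
Thus $\tau=1$ means a single pass. Each node ends with an estimate $\hat s_i\in[-1,1]$, which is $0$ if it was never reached. The overlap is
\[
q:=\frac1N\sum_i\hat s_is_i ,
\]
and $\langle q\rangle$ denotes its expectation over all the randomness.

\subsection{Belief propagation and the majority rule}

Write $a\oplus b=(a+b)/(1+ab)$, so that $\tanh u\oplus\tanh v=\tanh(u+v)$. During the first pass, unvisited nodes send uninformative messages. The BP process of \cite{source} then reduces to
\begin{equation}\label{bp}
\hat s_{i^*}=s_{i^*},\qquad \hat s_i=\bigoplus_j\theta J_{ij}\hat s_j ,
\end{equation}
where $j$ runs over the visited neighbors of $i$. In the MR process each such neighbor casts the vote $J_{ij}\hat s_j$, and $\hat s_i$ is the sign of the total, with a fair coin for ties.

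\subsection{Other heuristic processes}

We consider three nested classes of rules. All of them may be randomized and may depend on $N$, $k$ and $r$.

\subsubsection*{Local rules}
Every node has a memory of unlimited size. Initially the seed's memory contains $s_{i^*}$ and the others are blank. A visit to $i$ replaces its memory by a function of that memory, the memories of its visited neighbors and the signs of the links to them. The function may also depend on the unsigned network and the whole schedule. The estimate $\hat s_i$ is a function of the final memory of $i$. The processes of \cite{source} are local rules for every $\tau$.

\subsubsection*{Rules with $L$ states}
Here $\tau=1$, and each visited node carries an opinion $o_i$ from a set of $L$ states. The seed's opinion is a function of its type. On visiting $i$, the observer sees the multiset of pairs $(o_j,J_{ij})$ over the visited neighbors $j$. The law of $o_i$ is any function of this multiset and the step number, and $\hat s_i$ is a function of $o_i$.

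\subsubsection*{Balanced binary rules}
These are the two-state rules with $\hat s_i=o_i\in\{-1,1\}$ and $o_{i^*}=s_{i^*}$ in which the mean of $o_i$ depends only on the step number and the numbers of positive and negative votes, and changes sign when these two numbers are exchanged. MR and the random neighbor rule are examples.

\subsection{Interpretations and differences between the processes}

A local rule is limited only by the distance that information can travel. A rule with $L$ states is also limited by what is remembered: the observer recalls how much a neighbor is trusted, but not which source it is or how that trust arose. No monotonicity or smoothness is assumed, and the states need not be confidence levels. They may, for example, record when an opinion was formed.

\section{Results and discussion}

We start with arbitrary thinking times and then turn to the single pass. The proofs are in the appendices.

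\subsection{Fragility at finite thinking time}

\begin{theorem}\label{t1}
There is a constant $C=C(r)$ such that, for every $\tau\ge1$, every local rule satisfies
\[
|\langle q\rangle|\le C e^{2k\tau}N^{-r(1-r)/6}.
\]
\end{theorem}

For fixed $k$ and $\tau$, the expected overlaps of BP and MR therefore tend to zero, however small the noise is. This establishes the fragility conjectured in \cite{source} at every finite thinking time. Qualitatively it parallels the limitations in \cite{kms,wu}, although the first pass carries information over unbounded distances. The constants are not optimized, but the next result shows that the scale $k\tau\asymp\log N$ is correct at $\tau=1$.

\subsection{Single-pass belief propagation process}

Define
\[
k_{\BP}:=\frac{4r(1-r)}{(1-2r)^2}\log N,\qquad Q_{\BP}:=\Big(1-\frac{k_{\BP}}k\Big)_+ .
\]

\begin{theorem}\label{t2}
Let $\tau=1$.
\begin{enumerate}
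\item[(a)] Every rule with $L=N^{o(1)}$ states satisfies $|\langle q\rangle|\le Q_{\BP}+o(1)$.
\item[(b)] There is $\rho_{\BP}\in(0,1/2)$, depending only on $r$, such that the BP process satisfies $\langle q\rangle=(1-2\rho_{\BP})Q_{\BP}+o(1)$. If $\liminf k/k_{\BP}>1$, then $|q|-Q_{\BP}\to0$ in probability and $\Pp(q<0)\to\rho_{\BP}$.
\item[(c)] Some rule with $O(\log^2N)$ states satisfies $\langle q\rangle=Q_{\BP}+o(1)$.
\end{enumerate}
\end{theorem}

The formula has a simple heuristic reading. A link passes on a fraction $\theta^2$ of the information about its endpoint, and the $x$-th visited node has about $1+px$ visited neighbors. The total information thus grows at the relative rate $\theta^2(1/x+p)$, and late in the pass it is about $N^{\theta^2}e^{\theta^2px}$. It becomes of order $N$ when $px\approx k_{\BP}$. Earlier opinions are essentially uninformative, and later ones are almost all right or almost all wrong.

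The second possibility is an inverted view of the world, in which the observer confidently trusts the unreliable sources. It is decided by the first few links, and its probability does not decrease with $k$. The rule in (c) avoids it by a short delay: at first it forms opinions only on direct neighbors of the seed, and then it runs BP with rounded values.

Part (a) does not follow from the optimality of BP on trees, because the visited network is full of cycles. We prove instead that an arbitrary rule can add at most $O(L\log N)$ to the information collected along directed paths, before amplification.

\subsection{MR process and other binary rules}

Define
\[
k_{\MR}:=\frac{\pi r^2}{2(1-2r)^2}\log^2N,\qquad Q_{\MR}:=\Big(1-\frac{k_{\MR}}k\Big)_+ .
\]

\begin{theorem}\label{t3}
Let $\tau=1$ and $r<1/4$.
\begin{enumerate}
\item[(a)] Every balanced binary rule satisfies $|\langle q\rangle|\le Q_{\MR}+o(1)$.
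\item[(b)] There is $\rho_{\MR}\in(0,1/2)$, depending only on $r$, such that the MR process satisfies $\langle q\rangle=(1-2\rho_{\MR})Q_{\MR}+o(1)$. If $\liminf k/k_{\MR}>1$, then $|q|-Q_{\MR}\to0$ in probability and $\Pp(q<0)\to\rho_{\MR}$.
\end{enumerate}
\end{theorem}

A majority of $\nu$ equally weighted votes amplifies a small bias by about $\theta\sqrt{2\nu/\pi}$. Over the pass this yields a gain $\exp(2\theta\sqrt{2k/\pi})$, which must offset the dilution $N^{-2r}$. The value $r=1/4$ is the threshold of the global majority on random recursive trees \cite{adlv}.

The theorem also suggests why fragility is hard to see numerically. For $r=0.05$ and $k=50$, the simulations in \cite{medo} detected no significant decay. For these values, the leading-order equation $k=k_{\MR}$ corresponds to $N\approx10^{44}$.

\subsection{Performance comparison}

It remains to interpolate between binary and graded opinions. Define
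\[
k_L:=\frac1L\Big(\frac{\log N}{\log\log N}\Big)^2 .
\]

\begin{theorem}\label{t4}
Let $\tau=1$, fix $0<\kappa<1$ and suppose that $L\le\log^\kappa N$.
\begin{enumerate}
\item[(a)] If $k/k_L\to0$, every rule with $L$ states satisfies $\langle q\rangle\to0$.
\item[(b)] If $k/k_L\to\infty$ and $L\ge11$, some rule with $L$ states satisfies $\langle q\rangle\to1$.
\end{enumerate}
\end{theorem}

In this range, memory and connectivity are interchangeable: multiplying the number of states by a factor divides the order of the critical degree by the same factor. The rule in (b) first spreads the seed's opinion through few intermediaries and then amplifies it by majorities, a two-stage design also used for noisy rumor spreading \cite{fhk}. Its states are time stamps, which let the observer ignore outdated opinions. The single-pass results are summarized below.

\begin{center}
\begin{tabular}{lll}
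\hline
Class of rules & Critical degree & Attained by\\
\hline
Balanced binary, $r<1/4$ & $k_{\MR}\asymp\log^2N$ & MR\\
$11\le L\le\log^\kappa N$ states & of order $k_L$ & majority with time stamps\\
$N^{o(1)}$ states & $k_{\BP}\asymp\log N$ & rounded BP\\
\hline
\end{tabular}
\end{center}

When $k$ is at least a constant times $\log N$, the proofs of the three statements (a) remain valid if the function used at each visit is chosen with full knowledge of the past, including the true types of the visited nodes. The obstacle is therefore the small amount of information attached to each source, and a larger working memory does not remove it.

\section{Conclusion}

We have shown that on random signed networks no local rule keeps a positive expected overlap at fixed degree and thinking time. For a single pass, we have found the limiting overlaps of BP and, when $r<1/4$, of MR. The threshold of BP is optimal among rules with $N^{o(1)}$ states, and that of MR among balanced binary rules. Between these classes, for $11\le L\le\log^\kappa N$, the critical degree is inversely proportional to $L$.

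Several questions remain. Our sharp results concern $\tau=1$. Repeated visits reuse the same noisy links, and we do not determine the best constant in the condition on $k\tau$. We also do not address the limit $\tau\to\infty$ at fixed $N$, where the behavior of MR at small degree, raised in \cite{source}, is left open. Finally, it would be useful to know how hubs and clustering change these thresholds.

\appendix
\numberwithin{equation}{section}

\section{Derivation of the law of the first pass}\label{appA}

The letters $C$ and $c$ denote positive constants that may change between occurrences. They may depend on $r$, $\kappa$ and the parameter $\varepsilon$ below. We write whp for ``with probability $1-o(1)$''. Intervals consist of integers.

\subsection*{Parents}

Give each node other than the seed an independent standard exponential delay. Visit it when this delay has elapsed since the first visit to one of its neighbors. By lack of memory, this reproduces the first pass. Rename the visited nodes $1,2,\dots$ in order, and let $0=T_1<T_2<\cdots$ be their times. Let $\mathcal T$ record the order and the times. The \emph{parents} of $x$ are its neighbors $y<x$, and they form the set $P_x$. Put
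\begin{gather*}
w_y=p(1-p)^{y-1}e^{T_y},\qquad Z_x=\sum_{y<x}w_y,\qquad \lambda_x=p+\frac{w_x}{Z_x}\quad(x\ge2),\\
\alpha_1=1,\qquad \alpha_v=(1-p)^{v-1}(e^{T_v}-e^{T_{v-1}})\quad(v\ge2),\qquad \omega_y=\sum_{v\le y}\alpha_v .
\end{gather*}

\begin{lemma}\label{parents}
Given $\mathcal T$, the sets $P_x$ are independent and have the following properties.
\begin{enumerate}
\item[(i)] $\Pp(\min P_x=y)=w_y/Z_x$. On this event, each node of $(y,x)$ is a parent independently with probability $p$.
\item[(ii)] If $F(\emptyset)=0$, then $\E F(P_x)=Z_x^{-1}\sum_{v<x}\alpha_v\E F(P_{v,x})$, where $P_{v,x}$ contains each node of $[v,x)$ independently with probability $p$.
\item[(iii)] $\Pp(y\in P_x)=p\omega_y/Z_x$ for $y<x$, and $p\omega_x/Z_x=\lambda_x$.
\end{enumerate}
\end{lemma}

\begin{proof}
In the joint density of the graph and $\mathcal T$, the factors involving the parent sets are
\[
\prod_{x\ge2}p^{|P_x|}(1-p)^{x-1-|P_x|}e^{-(T_x-T_{\min P_x})}\mathbf 1\{P_x\ne\emptyset\}.
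\]
This gives independence and (i). For (ii), write $e^{T_{\min P_x}}$ as a telescoping sum over $v\le\min P_x$. Part (ii) gives the first formula in (iii), and summation by parts gives $p\omega_x=w_x+pZ_x$.
\end{proof}

Appendix \ref{appB} uses nothing more. Theorem \ref{t1}, proved there, implies Theorems \ref{t2}--\ref{t4} when $k\le c_0\log N$ with $c_0=r(1-r)/13$, since this is below all the thresholds. Passing to subsequences, we assume everywhere else that $k\ge c_0\log N$. Fix a small $\varepsilon>0$ and let $n=\lfloor(1-\varepsilon)N\rfloor$. The nodes after $n$ change $q$ by at most $\varepsilon+o(1)$, and we let $\varepsilon\to0$ at the end of each proof.

\subsection*{Times}

\begin{lemma}\label{times}
Whp the first pass reaches $n$ nodes, and $T_v\le C(k^{-1}\log v+v/N)+o(1)$ uniformly in $v\le n$.
\end{lemma}

\begin{proof}
Let $B_x$ be the number of nodes available after $x$ visits. In the usual exploration of the random graph, $x+B_x$ has the law of $1+\mathrm{Bin}(N-1,1-(1-p)^x)$. By concavity, $\E B_x\ge c\min(kx,N)$ for $x\le n$. Chernoff's inequality and a union bound give $B_x\ge c\min(kx,N)$ for all $x\le n$ whp. Given the graph and the order, the increments $T_{x+1}-T_x$ are independent exponentials of rates $B_x$. Their means sum to the stated bound and their variances sum to $o(1)$. Kolmogorov's inequality concludes.
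\end{proof}

We condition on such a $\mathcal T$. In particular $T_n\le C$. Hence, with all indices at most $n$,
\begin{equation}\label{basic}
1\le\omega_x\le C,\quad Z_x\asymp\min(1,px),\quad \lambda_x\le p+\frac Cx,\quad \sum_{v\ge y}(\alpha_v+w_v)\le C(1-p)^y .
\end{equation}
Since $\sum\lambda_y^2\le C$, $Z_2=p$ and $1+w_y/Z_y=Z_{y+1}/Z_y$,
\begin{equation}\label{Lambda}
\Lambda_x:=\prod_{2\le y<x}(1+\theta^2\lambda_y)\asymp\min(x,1/p)^{\theta^2}e^{\theta^2px}.
\end{equation}
Lemma \ref{parents}(ii) gives $Z_x=\sum_{v<x}\alpha_v(1-(1-p)^{x-v})$. If $k/\log N\to\infty$, splitting the next sum at $v=N/\sqrt k$ shows that
\begin{equation}\label{flat}
\sum_{2\le v\le n}\alpha_ve^{pv/2}=o(1),\qquad\text{and so}\qquad Z_x=(1+o(1))(1-e^{-p(x-1)}).
\end{equation}

Let $\F_x$ contain $\mathcal T$ and the types, parent sets, parent signs and opinions of the nodes $1,\dots,x$. For an interval $I\subset[1,x)$, let $\bE_I$ denote expectation, given $\F_{x-1}$, for the following \emph{Poisson sample}. Each $y\in I$ appears an independent Poisson$(p)$ number of times. Each appearance has its own noise $\zeta$ and shows the sign $s_xs_y\zeta$, where $s_x$ is uniform. Bernoulli$(p)$ and Poisson$(p)$ differ by at most $p^2$ in total variation. Thus, for any function $F$ of $s_x$ and the sample that is bounded by $1$ and vanishes on the empty sample, Lemma \ref{parents}(ii) and \eqref{basic} give
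\begin{equation}\label{poisson}
\E[F\mid\F_{x-1}]=\frac1{Z_x}\sum_{v<x}\alpha_v\bE_{[v,x)}F+O(kp).
\end{equation}
We also use Azuma's inequality in the following form. For any polynomial number of bounded adapted sequences $(\xi_y)$, whp all intervals $I$ satisfy
\begin{equation}\label{azuma}
p\,\Big|\sum_{y\in I}\big(\xi_y-\E[\xi_y\mid\F_{y-1}]\big)\Big|\le N^{-1/3}.
\end{equation}

\subsection*{The first steps}

By Lemmas \ref{parents} and \ref{times}, any fixed number of initial nodes converges in law to a random recursive tree, in which $x$ has one uniform parent in $[1,x)$. On this tree set $z_1=1$ and $z_x=\vartheta\zeta_xz_{\mathrm{parent}(x)}$, with independent noises $\zeta_x$. The value $\vartheta=\theta$ describes BP. The value $\vartheta=1$ describes MR and gives the elephant random walk, for which the decomposition below appears in \cite{glr}.

\begin{lemma}\label{tree}
Let $\vartheta\in\{\theta,1\}$ satisfy $\vartheta<2\theta$. Then $\E\sum_{y\le x}z_y^2\asymp x^{\vartheta^2}$, and $x^{-\vartheta\theta}\sum_{y\le x}z_y$ converges almost surely to a variable $W$ with $\Pp(W=0)=0$ and $0<\Pp(W<0)<1/2$.
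\end{lemma}

\begin{proof}
At step $x+1$, the conditional means of $\sum z_y$ and $\sum z_y^2$ are multiplied by $1+\vartheta\theta/x$ and $1+\vartheta^2/x$. The normalized first sum is thus a martingale whose increments have variance $O(x^{\vartheta^2-1-2\vartheta\theta})$. This is summable, so $W$ exists and $\E W>0$.

Cut the link between $1$ and $2$. The sizes of the two parts follow a P\'olya urn, whence
\[
W\overset{d}{=}U^{\vartheta\theta}W'+\vartheta\zeta(1-U)^{\vartheta\theta}W'' .
\]
Here $U$ is uniform on $(0,1)$, $W'$ and $W''$ are copies of $W$, and all four variables are independent. This gives $\Pp(W=0)=\Pp(W=0)^2$, so $\Pp(W=0)=0$. Taking $U$ small and $\zeta=-1$ shows that $\Pp(W<0)>0$.

Call $X$ favorable if it stochastically dominates $-X$. This property is preserved by independent sums, positive scaling, multiplication by an independent $\zeta$, mixtures and limits. By induction on finite trees, $W$ is favorable. Hence $g(t)=\Pp(W>t)-\Pp(W<-t)$ is nonnegative, and $\int_0^\infty g=\E W>0$. The variable $Y=\vartheta\zeta((1-U)/U)^{\vartheta\theta}W''$ is favorable too, and $|Y|$ has a positive density on $(0,\infty)$. Therefore
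\[
\E\sgn W=\E\sgn(W'+Y)\ge\tfrac12\E[\sgn(W'+Y)+\sgn(W'-Y)]=\E g(|Y|)>0.\qedhere
\]
\end{proof}

We define $\rho_{\BP}$ and $\rho_{\MR}$ as $\Pp(W<0)$ for $\vartheta=\theta$ and $\vartheta=1$, respectively. The latter requires $\theta>1/2$, that is, $r<1/4$.

\section{Derivation of the bound for local rules}\label{appB}

Here we prove Theorem \ref{t1}. We use the information-percolation inequality \cite[Theorem 3.6]{ab}; see also \cite{pw}. On any fixed finite graph with our types and noisy signs, it states that
\[
\E\big[\E[s_us_v\mid J]^2\big]\le\Pp(u\text{ and }v\text{ are joined by an open path}),
\]
where each link is open independently with probability $\theta^2$.

For a node $u$, let $F_u$ start as $\{u\}$ after the first pass, and add each revisited node that is adjacent to the current set. Put $K_v=\{u:v\in F_u\}$. Let $A_v$ be the smallest set that contains $K_v$ and is closed under taking parents. Given the unsigned graph and the schedule, $\hat s_v$ depends only on $s_1$, the signs inside $A_v$ and independent randomness. By the inequality and Cauchy--Schwarz,
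\begin{equation}\label{perc}
\langle q\rangle^2\le\frac1N\sum_v\Pp(v\text{ is joined to }1\text{ by an open path inside }A_v).
\end{equation}

Let $m=\lfloor N^{1/3}\rfloor$. We may assume $(1-p)^m\ge1/2$, as otherwise the theorem is trivial. By Lemma \ref{parents}(i), the first $m$ nodes span a tree except with probability $pm^2$. Let $D$ consist of these nodes and of all endpoints of increasing paths from $1$ whose links inside $[1,m]$ are open.

Suppose that the first $m$ nodes span a tree and that the event in \eqref{perc} occurs. We claim that $K_v$ meets $D$. This is clear if $v\le m$. Otherwise the open path from $1$ is increasing until it first leaves $[1,m]$, at a node $z\in A_v$. By the definition of $A_v$, an increasing path continues from $z$ to $K_v$, which proves the claim.

Put $u_y=w_y/Z_y$. For $y\le m$ we have $u_y\ge1/(2y-2)$. Counting increasing paths with Lemma \ref{parents}(iii), we obtain for $x>m$
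\begin{align*}
\Pp(x\in D\mid\mathcal T)&\le\frac{Z_2}{Z_x}\prod_{2\le y\le m}(1+\theta^2\lambda_y)\prod_{m<y<x}(1+\lambda_y)\\
&\le(1+p)^N\prod_{2\le y\le m}\frac{1+\theta^2u_y}{1+u_y}\le Ce^{2k}m^{-(1-\theta^2)/2}.
\end{align*}
Hence $\E|D|\le Ce^{2k}N^{1-(1-\theta^2)/6}$.

To bound $F_u$, reveal the links of each node when it joins. Let $Y\ge|F_u|$ be $k+1$ plus the number of revealed links. At each step a node joins with probability at most $Y/(N-1)$, and its new links are dominated by an independent $\mathrm{Bin}(N-1,p)$. So $\E Y^2$ grows by a factor of at most $1+3k/(N-1)$ per step, and $\E|F_u|^2\le Ck^2e^{3k\tau}$.

At most $\sum_{u\in D}|F_u|$ nodes $v$ have $K_v\cap D\ne\emptyset$. By Cauchy--Schwarz,
\[
\langle q\rangle^2\le pm^2+\frac1N\Big(\E|D|\sum_u\E|F_u|^2\Big)^{1/2}\le Ce^{4k\tau}N^{-(1-\theta^2)/12}.
\]
Since $1-\theta^2=4r(1-r)$, the theorem follows.\qed

\section{Derivation of the optimal overlap}\label{appC}

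Here we prove Theorem \ref{t2}(a). Fix a rule with $L$ states. Put $\beta_1=s_1$ and $\beta_x=\E[s_x\mid\F_{x-1},o_x]$. For an interval $I$, let $n_a$ be the number of its nodes in state $a$, let $d_a$ be the sum of their types, and put
\[
b_a=d_a/n_a,\qquad \chi(I)=\sum_ad_a^2/n_a\qquad(0/0=0).
\]
By Cauchy--Schwarz, the nodes of $I$ contribute at most $\sqrt{\chi(I)/N}$ to $|q|$.

When $y$ joins a class with current values $(n_a,d_a)$, the expected increase of $\chi$, given $\F_{y-1}$ and $o_y$, is
\[
\frac{(d_a+\beta_y)^2+1-\beta_y^2}{n_a+1}-\frac{d_a^2}{n_a}\le\beta_y^2+\frac1{n_a+1}.
\]
Summing over $y$ gives
\begin{equation}\label{chi}
\E\chi(I)\le\sum_{y\in I}\E\beta_y^2+L(1+\log N).
\end{equation}

Next we bound $\beta_x$. Let $g$ be the posterior mean of $s_x$ given $\F_{x-1}$ and the observed multiset, with $g=0$ on multisets that cannot occur. For $j\ge2$ put $F=j|g|^{j-1}\sgn(g)s_x-(j-1)|g|^j$. By Jensen's inequality, $\E[|\beta_x|^j\mid\F_{x-1}]\le\E[|g|^j\mid\F_{x-1}]=\E[F\mid\F_{x-1}]$. By Young's inequality, $\bE_IF\le\bE_I|\tilde g|^j$. Here $\tilde g$ is the posterior mean of $s_x$ in the Poisson sample, given the multiset or any finer observation. So \eqref{poisson} yields
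\begin{equation}\label{moment}
\E[|\beta_x|^j\mid\F_{x-1}]\le\frac1{Z_x}\sum_{v<x}\alpha_v\bE_{[v,x)}|\tilde g|^j+O(jkp).
\end{equation}

In the Poisson sample, the numbers of entries in the different states are independent of $s_x$. Given these numbers and $s_x$, the signs are independent, with mean $\theta b_as_x$ in state $a$. Thus
\begin{equation}\label{field}
\tilde g=\tanh\sum_{\text{entries }(a,J)}J\atanh(\theta b_a).
\end{equation}
We use the subadditivity of squared posterior means \cite{ekps}, which is immediate here. A further sign of mean $bs_x$ changes a posterior mean $g'$ to $g'\oplus bJ$. This raises its expected square by $b^2(1-g'^2)^2/(1-g'^2b^2)\le b^2$. Consequently
\begin{equation}\label{subadd}
\bE_I\tilde g^2\le\theta^2p\,\chi(I).
\end{equation}

Combine \eqref{basic}, \eqref{chi}, \eqref{moment} and \eqref{subadd}. With $K=C(L\log N+k)$, we get
\[
\E\beta_x^2\le\frac{\theta^2p}{Z_x}Y_x,\qquad\text{where}\quad Y_x:=K+\sum_{y<x}\omega_y\E\beta_y^2 .
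\]
Therefore $Y_{x+1}\le(1+\theta^2\lambda_x)Y_x$. By \eqref{chi} and \eqref{Lambda}, every interval $I\subset[1,x)$ with $x\le n$ satisfies
\begin{equation}\label{growth}
\E\chi(I)\le CK\Lambda_x\le N^{\theta^2+o(1)}e^{\theta^2px}.
\end{equation}
Take $x=\min(n,\lfloor(1-\varepsilon)k_{\BP}/p\rfloor)$. Since $\theta^2k_{\BP}=(1-\theta^2)\log N$, the bound is $o(N)$. The nodes before $x$ contribute $o(1)$ to $\E|q|$, and the others contribute at most $Q_{\BP}+2\varepsilon+o(1)$.\qed

\section{Derivation of the BP overlap}\label{appD}

Here we prove Theorem \ref{t2}(b) and (c). Put $m_x=s_x\hat s_x$. Then \eqref{bp} becomes $m_1=1$ and $m_x=\bigoplus_{y\in P_x}\theta\zeta_{xy}m_y$.

We treat \emph{rounded BP} at the same time. Its values are $0$ and $\pm(1+1/\log N)^{-j}$, with $j=0,1,\dots$ up to the first value below $1/N$. There are $O(\log^2N)$ of them. Each result of \eqref{bp} is rounded at random to an adjacent value, preserving its mean. For a function $\phi$ with bounded second derivative, rounding $m$ changes the mean of $\phi(m)$ by $O(m^2/\log^2N+N^{-2})$.

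\subsection*{One update}

Fix an interval $I$, and let $\bar m=\bigoplus\theta\zeta m_y$ over its Poisson sample. Put $M=p\sum_Im_y$, $V=p\sum_Im_y^2$ and $R=p\sum_I|m_y|^3$.

\begin{lemma}\label{small}
With $\eta=|M|+V\le1$,
\[
\bE_I\bar m=\theta^2M+O(\eta^{3/2}),\quad \bE_I\bar m^2=\theta^2V+O(\eta^{3/2}),\quad \bE_I|\bar m|^3\le\theta^3R+O(\eta^{3/2}).
\]
\end{lemma}

\begin{proof}
Let the entries arrive at uniform times in $[0,1]$, and let $b$ be their running $\oplus$-sum. An entry $a=\pm\theta m_y$ arrives at rate $p(1\pm\theta)/2$. Since $|a|\le\theta$, it changes $b$ by
\[
\iota=\frac{a(1-b^2)}{1+ab}=a(1-b^2)+O(a^2|b|)=a(1+O(|b|)).
\]
Also $|b+\iota|^3\le|b|^3+3b|b|\iota+3|b|\iota^2+|\iota|^3$. Up to errors $O(\eta|b|)$, the drifts of $b$, $b^2$ and $|b|^3$ are therefore $\theta^2M$, $\theta^2V$ and at most $\theta^3R$. The second gives $\bE_Ib^2\le C\eta$ at all times, so each error has mean $O(\eta^{3/2})$.
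\end{proof}

For the nonlinear regime we use a family of functions that is compatible with $\oplus$:
\[
\phi_t(m)=\frac m{1-t^2m^2}\quad(0\le t\le\theta),\qquad \mu(I)=\min_{0\le t\le\theta}\ p\sum_{y\in I}\phi_t(m_y).
\]

\begin{lemma}\label{cone}
If $\mu=\mu(I)\ge0$, then $\bE_I\phi_t(\bar m)\ge c\min(1,\mu/\sqrt{1+V})$ for all $t\in[0,\theta]$. Moreover $\bE_I\bar m\to1$ when $\mu/\sqrt{1+V}\to\infty$.
\end{lemma}

\begin{proof}
Let $\bE^u$ refer to the same sample with noises of mean $u\in[0,\theta]$. By symmetry $\bE^0\phi_t(\bar m)=0$. The variable $h=\atanh\bar m$ is compound Poisson with bounded jumps. Its variance $\sigma^2\le CV$ does not depend on $u$, and its mean is $uH$, where
\[
H=p\sum_I\atanh(\theta m_y)=\int_0^\theta p\sum_I\phi_t(m_y)\,dt\ge\theta\mu .
\]
Chebyshev's inequality proves the last assertion. It also gives $\bE_I\phi_t(\bar m)\ge1/2$ when $H\ge K_1(1+\sigma)$, for a large constant $K_1$.

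Suppose now that $H<K_1(1+\sigma)$. Then $\bE^u(1-\bar m^2)\ge c/(1+\sigma)$ for all $u$. Indeed, the Berry--Esseen error for $h$ is $O(1/\sigma)$. So for a large constant $K_2$ and $\sigma\ge K_2$, the event $|h|\le K_2$ has probability at least $c/\sigma$. For $\sigma<K_2$, Chebyshev's inequality suffices.

Write $\phi_t=(f_t+f_{-t})/2$ with $f_t(m)=m/(1+tm)$. A direct computation gives
\[
f_t(b\oplus a)-f_t(b)=\frac{1-b^2}{(1+tb)^2}\cdot\frac a{1+a(b\oplus t)} ,
\]
and hence
\[
\phi_t(b\oplus\theta m)-\phi_t(b\oplus(-\theta m))=\sum_{t'=\pm t}\frac{\theta(1-b^2)}{(1+t'b)^2}\,\phi_{\theta|b\oplus t'|}(m).
\]
Differentiating the Poisson intensities $p(1\pm u)/2$, we find
\[
\frac d{du}\bE^u\phi_t(\bar m)=\frac p2\sum_{y\in I}\bE^u\big[\phi_t(\bar m\oplus\theta m_y)-\phi_t(\bar m\oplus(-\theta m_y))\big]\ge\frac\theta4\,\mu\,\bE^u(1-\bar m^2).
\]
Integration over $u$ completes the proof.
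\end{proof}

\subsection*{The linear stage}

Let $M_x$, $V_x$ and $R_x$ be the sums over $y<x$ of $\omega_ym_y$, $\omega_ym_y^2$ and $\omega_y|m_y|^3$. Since $\omega_y\ge1$ is increasing, summation by parts gives
\begin{equation}\label{abel}
\Big|\sum_{v\le y<x}m_y\Big|\le2\max_{y\le x}|M_y| .
\end{equation}
Fix $x_0\ge2$ and condition on $\F_{x_0-1}$. The initial values $m_y\in[-1,1]$ may be arbitrary. Choose a constant $K$ much larger than $x_0$, and then a much smaller $\delta>0$. Put $G_x=\Lambda_x/\Lambda_{x_0}$. Let $x_2$ be the first $x$ with $pG_x\ge\delta$, or $n$ if there is none before $n$. By \eqref{Lambda},
\begin{equation}\label{x2}
x_2=\min\big(n,(1+o(1))k_{\BP}/p\big),\qquad G_{x_2}=O(1/p)=o(N).
\end{equation}

Stop the process at $x_2$, or earlier if $|M_x|+V_x>KG_x$. Before stopping, \eqref{abel} shows that every interval $[v,x)$ has $\eta\le3KpG_x\le1$. By Lemma \ref{small} and \eqref{poisson},
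\begin{align*}
\E[M_{x+1}\mid\F_{x-1}]&=(1+\theta^2\lambda_x)M_x+O(e_x),\\
\E[V_{x+1}\mid\F_{x-1}]&=(1+\theta^2\lambda_x)V_x+O(e_x),\\
\E[R_{x+1}\mid\F_{x-1}]&\le(1+\theta^3\lambda_x)R_x+O(e_x),
\end{align*}
where $e_x=\lambda_xG_x\big(K^{3/2}(pG_x)^{1/2}+K/\log^2N\big)+kp$. From $G_{x+1}=(1+\theta^2\lambda_x)G_x$ and \eqref{Lambda}, the following sums over $x_0\le x<x_2$ satisfy
\[
\sum\frac{\lambda_x}{G_x}\le C,\quad \sum\lambda_x\sqrt{G_x}\le C\sqrt{G_{x_2}},\quad \sum\lambda_x\le C\log N,\quad \sum\frac{kp}{G_x}=O(kp^{\theta^2})=o(1).
\]
So the total error $\Sigma=\sum e_x/G_{x+1}$ is at most $CK^{3/2}\delta^{1/2}+o(1)$, which is as small as we wish. We draw three conclusions for the stopped process.
\begin{enumerate}
\item Up to a drift $O(\Sigma)$, $V_x/G_x$ is a nonnegative martingale. Its mean is at most $V_{x_0}+1$, and it exceeds $K/2$ with probability at most $2(V_{x_0}+1)/K$.
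\item Up to a drift $O(\Sigma)$, $M_x/G_x$ is a martingale. Its variance is at most
\[
C\sum(\lambda_x\E V_x+e_x)/G_{x+1}^2\le C(V_{x_0}+1).
\]
\item The product of the ratios $(1+\theta^3\lambda_x)/(1+\theta^2\lambda_x)$ tends to zero. So the mean of $R_{x_2}/G_{x_2}$, restricted to the event of no early stopping, is $O(\Sigma)+o(1)$.
\end{enumerate}
By the first two and Doob's inequality, early stopping has arbitrarily small probability when $K$ is large. Without it, \eqref{abel} and \eqref{x2} show that the nodes before $x_2$ contribute $o(1)$ to $q$. Therefore $|q|\le Q_{\BP}+o(1)$ in probability. This proves (b) and (c) when $Q_{\BP}\to0$.

\subsection*{The nonlinear stage}

Assume $\liminf k/k_{\BP}>1$, with $\varepsilon$ small enough that $x_2<n$. We claim that, given $\F_{x_0-1}$,
\begin{equation}\label{lock}
\Pp\big(|q-\sgn(M_{x_0})Q_{\BP}|>3\varepsilon\big)\le C\,\frac{V_{x_0}+1}{M_{x_0}^2}+o(1),
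\end{equation}
with $C$ independent of $x_0$. By symmetry we may take $M_{x_0}\ge1$. We discard an event whose probability is at most the first term of \eqref{lock} plus an arbitrarily small constant. By the three conclusions above, we may then assume that there is no early stopping, that $M_{x_2}\ge G_{x_2}/2$, and that $R_{x_2}/G_{x_2}$ is as small as we wish.

Put $x_1=\lfloor x_2/2\rfloor$. By \eqref{basic} and \eqref{Lambda}, $\sum_{v\ge x_1}\alpha_v\le N^{-c}$ and $pG_{x_1}=o(1)$. In particular $\omega_y=\omega_n+O(N^{-c})$ for $y\ge x_1$. Since $|\phi_t(m)-m|\le C|m|^3$, it follows that
\[
\mu([x_1,x_2))\ge pM_{x_2}/\omega_n-CpR_{x_2}-o(1)\ge\mu_0
\]
for a constant $\mu_0>0$.

For $x\ge x_2$ we have $Z_x=\omega_n+o(1)$. By Lemma \ref{small}, the entries from any interval $[v,x_1)$ combine to a value $b$ with mean square $o(1)$. Also $|b\oplus m-m|\le2|b|$. Thus \eqref{poisson} gives, uniformly in $x$ and $t$,
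\[
\E[\phi_t(m_x)\mid\F_{x-1}]=\bE_{[x_1,x)}\phi_t(\bar m)+o(1).
\]
Write $s=p(x-x_2)$. The interval $[x_1,x)$ has $V\le1+s$. With $c$ from Lemma \ref{cone}, let $f$ solve
\[
f'(s)=\frac c2\min\Big(1,\frac{f(s)}{\sqrt{2+s}}\Big),\qquad f(0)=\frac{\mu_0}2 .
\]
While $f<\sqrt{2+s}$, the solution grows like $e^{c\sqrt s}$. Hence $\inf f'>0$ and $f(s)\sim cs/2$.

Apply \eqref{azuma} to $\phi_t(m_y)$ for $t$ in a grid of mesh $1/N$. We prove by induction that $\mu([x_1,x))\ge f(s)$. If this holds at all earlier steps, Lemma \ref{cone} shows that each of them adds a conditional mean of at least $2f'-o(1)\ge\frac32f'$, for every $t$. The resulting sum, together with $\mu_0$, exceeds $f(s)$ by more than the fluctuation in \eqref{azuma}. This closes the induction.

Now Lemma \ref{cone} gives $\E[m_x\mid\F_{x-1}]\to1$ as $s\to\infty$ and $N\to\infty$. Any bounded range of $s$ contains $o(N)$ nodes. Thus the nodes of $[x_2,n)$ contribute $(n-x_2)/N+o(1)$ to $q$, and \eqref{lock} follows from \eqref{x2}.

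\subsection*{The global sign}

For BP, let $N\to\infty$ and then $x_0\to\infty$. By Lemma \ref{tree} with $\vartheta=\theta$, $M_{x_0}/x_0^{\theta^2}$ converges in law to $W\ne0$, and $V_{x_0}/x_0^{\theta^2}$ is tight. The right side of \eqref{lock} tends to zero in probability, which proves (b).

For (c), use rounded BP with two separate states for the seed. Give the value $0$ to every node $x<x_0$ that does not have the seed as a parent. In the recursive tree the seed has $(1+o(1))\log x_0$ children before $x_0$, in probability. So both $M_{x_0}/\log x_0$ and $V_{x_0}/\log x_0$ tend to $\theta^2$. Letting $x_0$ grow slowly enough with $N$, \eqref{lock} gives $\langle q\rangle=Q_{\BP}+o(1)$.\qed

\section{Derivation of the MR overlap}\label{appE}

\subsection*{One update}

Let $X$ be the difference of independent Poisson variables with means $(\nu+z)/2$ and $(\nu-z)/2$. Put $\psi(\nu,z)=\E\sgn X$. Differentiation and Fourier inversion give
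\[
\partial_z\psi=\Pp(X=0)+\tfrac12\Pp(|X|=1)=\frac1{2\pi}\int_{-\pi}^\pi(1+\cos t)e^{-\nu(1-\cos t)}\cos(z\sin t)\,dt .
\]
Let $\gamma(\nu)$ be the value at $z=0$. Then $\gamma(\nu)\asymp(1+\nu)^{-1/2}$. More precisely, $\gamma(\nu)=1+O(\nu)$ for $\nu\le1$, and $\gamma(\nu)=\sqrt{2/(\pi\nu)}+O(\nu^{-3/2})$ for $\nu\ge1$. At $z=0$, the Poisson summation-by-parts identity gives $\nu\gamma(\nu)=\E|X|\ge1-e^{-\nu}$. For $0<z\le\nu$, the integral formula, monotonicity in $z$ and Chebyshev's inequality give
\begin{equation}\label{psi}
1-\frac{Cz^2}{1+\nu}\le\frac{\psi(\nu,z)}{\gamma(\nu)z}\le1,\qquad \psi(\nu,z)\ge c\min\Big(1,\frac z{\sqrt{1+\nu}}\Big),\qquad \psi(\nu,z)\ge1-\frac{2\nu}{z^2}.
\end{equation}
A function of the two Poisson variables that is bounded by $1$ and odd under their exchange has mean at most $\psi(\nu,|z|)$ in absolute value. To see this, pair the outcomes $(i,j)$ and $(j,i)$.

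We now prove Theorem \ref{t3}, so $\theta>1/2$. If $k\le\log^{3/2}N$, the result follows from Theorem \ref{t4}(a), whose proof does not use Theorem \ref{t3}. We may therefore assume \eqref{flat}. Put
\[
\sigma_x=s_xo_x,\quad S_x=\sum_{y<x}\sigma_y,\quad S_x^*=\max_{y\le x}|S_y|,\quad a_x=\frac{\theta p\,\gamma(p(x-1))}{Z_x},\quad A_x=\sum_{2\le y<x}a_y .
\]
The estimates on $\gamma$ and the definition of $k_{\MR}$ give $a_x\ge(1-o(1))\theta/(x-1)$ and
\begin{equation}\label{Ax}
A_x=(1+o(1))\Big(\theta\log\min(x,1/p)+2r\sqrt{px/k_{\MR}}\,\log N\Big)+O(1).
\end{equation}

In the sample from $[v,x)$, the numbers of correct and incorrect votes are the Poisson variables above, with $\nu=p(x-v)$ and $z=\theta p(S_x-S_v)$. Also $\gamma(p(x-v))\le C\gamma(p(x-1))e^{pv/2}$. By \eqref{flat}, the terms $v\ge2$ in \eqref{poisson} therefore contribute $o(a_xS_x^*)$. Every balanced binary rule thus satisfies
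\begin{equation}\label{MRup}
|\E[\sigma_x\mid\F_{x-1}]|\le(1+o(1))a_xS_x^*+O(kp),
\end{equation}
and MR satisfies
\begin{equation}\label{MRdrift}
\E[\sigma_x\mid\F_{x-1}]=Z_x^{-1}\psi(p(x-1),\theta pS_x)+o(a_xS^*_x)+O(kp).
\end{equation}

\subsection*{All balanced rules}

Whp the martingale part of $S_x$ is $O(\sqrt{x\log N})$ for all $x$. The errors $O(kp)$ sum to $N^{o(1)}$. By \eqref{MRup} and Gronwall's inequality,
\[
S_x^*\le N^{o(1)}\sum_{y\le x}y^{-1/2}e^{(1+o(1))(A_x-A_y)}\le N^{o(1)}e^{(1+o(1))A_x}.
\]
The last step uses $\theta>1/2$. Since $\theta+2r=1$, \eqref{Ax} shows that whp
\begin{equation}\label{MRsmall}
S_x^*\le N^{1-c}\qquad\text{for all }x\le\min\big(n,(1-\varepsilon)k_{\MR}/p\big).
\end{equation}
This proves (a). It also gives $|q|\le Q_{\MR}+o(1)$ in probability, and hence (b) when $Q_{\MR}\to0$.

\subsection*{The majority rule}

Assume $\liminf k/k_{\MR}>1$. Fix $x_0$ and condition on $\F_{x_0-1}$ with $S:=S_{x_0}\ge4$. The case $S\le-4$ is symmetric. Choose $\delta>0$ small compared with $\varepsilon$. Let $x_2$ be the first $x\ge x_0$ with $\theta pS_x\ge\delta\sqrt{1+px}$, or $n$ if there is none before $n$. We claim that, except with probability $Cx_0/S^2$,
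\begin{equation}\label{barrier}
S_x\ge\tfrac12S_ye^{(1-\varepsilon)(A_x-A_y)}\qquad\text{for all }x_0\le y\le x\le x_2 .
\end{equation}

Stop at the first violation. Until then $S_x\ge\frac12S(x/x_0)^{\theta'}$, where $\theta'=(1-2\varepsilon)\theta>1/2$. Also $S_x^*\le2x_0S_x$ and $kp=o(a_xS_x)$. So \eqref{psi} and \eqref{MRdrift} give $\E[\sigma_x\mid\F_{x-1}]\ge(1-\varepsilon)a_xS_x$. Now
\[
\log S_{x+1}-\log S_x\ge\sigma_x/S_x-1/S_x^2,\qquad \sum S_x^{-2}\le Cx_0/S^2 .
\]
The last sum also bounds the variance of the martingale part of $\sum\sigma_x/S_x$. Doob's inequality proves the claim.

Since $S_x\le N$, \eqref{barrier} and \eqref{Ax} imply $px_2\le(1+O(\varepsilon))k_{\MR}$, with an implied constant depending only on $r$. In particular $x_2<n$ for small $\varepsilon$. Conversely, $S_{x_2}\ge\delta/p$ and \eqref{MRsmall} imply $px_2\ge(1-\varepsilon)k_{\MR}$.

For $x\ge x_2$, \eqref{flat} and \eqref{poisson} give $\E[\sigma_x\mid\F_{x-1}]=\psi(p(x-1),\theta pS_x)+o(1)$. With $c$ from \eqref{psi}, we prove by induction that
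\[
\theta pS_x\ge\frac\delta2\sqrt{1+px_2}+\frac{\theta c\delta}4\,p(x-x_2).
\]
As $px_2\to\infty$, the right side is at least $\frac\delta2\sqrt{1+px}$. While the inequality holds, the drift is therefore at least $c\delta/2-o(1)$, and \eqref{azuma} closes the induction. For $x\ge(1+\varepsilon)x_2$ it follows that $pS_x/\sqrt{1+px}\to\infty$, so the drift is $1-o(1)$. Together with \eqref{MRsmall}, this gives $q=Q_{\MR}+O(\varepsilon)$.

Finally let $N\to\infty$ and then $x_0\to\infty$. By Lemma \ref{tree} with $\vartheta=1$, $S_{x_0}/x_0^\theta$ converges in law to $W\ne0$. Thus $x_0/S_{x_0}^2\to0$ in probability, which proves (b).\qed

\section{Derivation of the memory trade-off}\label{appF}

\subsection*{Proof of Theorem \ref{t4}(a)}

We use the notation of Appendix \ref{appC}. By Theorem \ref{t2}(a) we may assume $k\ge k_{\BP}$. Also $k\le\log^2N$. The proof shows that rare states have little effect, and that the remaining states can double the signal only $O(\sqrt{kL})$ times.

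\paragraph{Removing the early nodes.}
Put $\delta=(1-\theta^2)/4$ and $x_1=\lceil\delta p^{-1}\log N\rceil<N/2$. By \eqref{growth} and Markov's inequality, whp
\[
p\sum_{v<x_1}\alpha_v\chi([v,x_1))\le N^{-2\delta}.
\]
In particular, the nodes before $x_1$ contribute $o(1)$ to $q$. From now on $n_a$, $d_a$ and $b_a$ refer to $[x_1,x)$. Put
\[
\|b\|_j=\Big(p\sum_an_a|b_a|^j\Big)^{1/j}.
\]

In \eqref{moment}, the terms $v\ge x_1$ have total weight $O(N^{-\delta})$. In the other terms, let the observation distinguish the entries from $[v,x_1)$ and $[x_1,x)$. Then $\tilde g=\tanh(h_0+h)$, where $h_0$ and $h$ are the two sums of the form \eqref{field}. We have $|\tilde g|^j\le|\tanh h|^j+j|\tanh h_0|$. Bounding $\tanh h_0$ by \eqref{subadd}, we obtain for $x\ge x_1$
\begin{equation}\label{clean}
\E[|\beta_x|^j\mid\F_{x-1}]\le C\,\bE|\tanh h|^j+CjN^{-\delta},
\end{equation}
where $\bE=\bE_{[x_1,x)}$ and $C$ does not depend on $j$.

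\paragraph{Two moment bounds.}
For every integer $\ell\ge4$,
\begin{equation}\label{two}
\bE\tanh^4h\le C(\|b\|_2+\|b\|_4)^4,\qquad (\bE|\tanh h|^\ell)^{1/\ell}\le\theta e^{1/\ell}\|b\|_\ell+C2^\ell\|b\|_2 .
\end{equation}
Both are trivial if $\|b\|_2>1$. Otherwise condition on $s_x$. Then $h$ is compound Poisson, its mean and variance are $O(\|b\|_2^2)$, and its fourth cumulant is $O(\|b\|_4^4)$. This gives the first bound.

For the second, call a state heavy if $|b_a|>2^{\ell/2}\|b\|_2$. By Bernstein's inequality, the other entries contribute at most $C2^\ell\|b\|_2$ to the $L^\ell$ norm of $h$. The number $Y$ of heavy entries is Poisson with mean at most $2^{-\ell}$. By subadditivity of $\tanh$, they add at most $\theta\sum_{\rm heavy}|b_a|$ to $|\tanh h|$. Finally, the Mecke formula for Poisson sums gives
\[
\bE\Big(\sum_{\rm heavy}|b_a|\Big)^\ell\le\bE\Big[Y^{\ell-1}\sum_{\rm heavy}|b_a|^\ell\Big]\le\|b\|_\ell^\ell\,\bE(1+Y)^{\ell-1}\le\|b\|_\ell^\ell\,\bE\,2^{\ell Y}\le e\|b\|_\ell^\ell .
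\]

Choose a constant $A$ with $\theta e^{2/A}<1$, and put
\[
\ell=\lceil A\log\log N\rceil,\qquad \eta=N^{-\delta/(2\ell)} .
\]
Then $\log(1/\eta)\asymp\log N/\log\log N$.

\paragraph{Concentration.}
Let $D_a$ be the sum of $\beta_y$ over the nodes of $[x_1,x)$ in state $a$, and put $\hat b_a=D_a/n_a$. Reveal $o_y$ before $s_y$ and apply Azuma's inequality along the members of each class. Whp, $|d_a-D_a|\le C\sqrt{n_a\log N}$ for all $a$ and $x$. Hence $\|b-\hat b\|_j^j\le C2^jpL\log N$, and so
\begin{equation}\label{bhat}
\|b-\hat b\|_j\le\eta\qquad(j=2,4,\ell).
\end{equation}
A variable $\xi\in[0,1]$ satisfies $\E e^\xi\le e^{2\E\xi}$. By the exponential Markov inequality and a union bound, whp all intervals $I$ satisfy
\begin{equation}\label{chern}
\sum_I|\beta_y|^j\le2\sum_I\E[|\beta_y|^j\mid\F_{y-1}]+3\log N\qquad(j=4,\ell).
\end{equation}
The rest of the argument is deterministic on these events.

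\paragraph{Rare states.}
Let $B_j$ be the running maximum of $\|b\|_j$. By Jensen's inequality, $\|\hat b\|_\ell^\ell\le p\sum_{x_1\le y<x}|\beta_y|^\ell$. Equations \eqref{clean}--\eqref{chern} then give
\[
B_\ell\le(Ck)^{1/\ell}\big(\theta e^{1/\ell}B_\ell+C2^\ell B_2\big)+2\eta .
\]
The coefficient of $B_\ell$ on the right is at most $\theta e^{2/A}+o(1)<1$. Therefore $B_\ell\le C2^\ell(B_2+\eta)$.

Put $n_0=p^{-1}(\log N)^{-A'}$, and call a state rare if $n_a\le n_0$. For $j=2,4$, H\"older's inequality bounds the part of $\|b\|_j$ due to rare states by $(Lpn_0)^{1/j-1/\ell}B_\ell$. Since $2^\ell$ is at most a fixed power of $\log N$, this is at most $(B_2+\eta)/4$ when the constant $A'$ is large. By \eqref{bhat}, the other states contribute at most $\eta+2\Gamma_j$, where
\[
\Gamma_j=\Big(p\sum_a\frac{|D_a|^j}{(n_a+n_0)^{j-1}}\Big)^{1/j}.
\]
Let $\Gamma=\Gamma_2+\Gamma_4$, with running maximum $\Gamma^*$. We conclude that
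\begin{equation}\label{control}
B_2+B_4\le C(\eta+\Gamma^*).
\end{equation}

\paragraph{Counting doublings.}
Let $t_x=1/(n_a+n_0)$ for the state $a=o_x$, just after $x$ joins it. By the triangle inequality, this step increases $\Gamma_j$ by at most $p^{1/j}|\beta_x|t_x^{1-1/j}$. Thus it increases $\Gamma$ by at most
\[
2p^{1/4}|\beta_x|\,\xi_x^{3/4},\qquad\text{where}\quad \xi_x=t_x+p^{1/3}t_x^{2/3}.
\]
In particular, every increase is less than $\eta/2$. Summing within each class and using concavity,
\[
\sum_x\xi_x\le L\log(1+N/n_0)+3\sum_a(pn_a)^{1/3}\le C\big(L\log\log N+k^{1/3}L^{2/3}\big)\le Ck^{1/3}L^{2/3}.
\]
The last inequality uses $k/L\ge c\log^{1-\kappa}N$.

Put $i_0=\lfloor\frac12\log_2(1/\eta)\rfloor$, and suppose that $\Gamma$ reaches $2^{i_0}\eta$ by step $n$. Let $y_i$ be the first time at which $\Gamma\ge2^i\eta$, and let $I_i=[y_i,y_{i+1})$. During $I_i$, $\Gamma$ increases by at least $2^{i-1}\eta$. Equations \eqref{clean}, \eqref{two}, \eqref{chern} and \eqref{control} give
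\[
p\sum_{I_i}\beta_x^4\le C(2^i\eta)^4\big(p|I_i|+1/\log N\big).
\]
By H\"older's inequality,
\[
1\le C\big(p|I_i|+1/\log N\big)^{1/4}\Big(\sum_{I_i}\xi_x\Big)^{3/4}.
\]
Sum over $0\le i<i_0$ and apply H\"older's inequality again. This gives
\[
i_0\le Ck^{1/4}(k^{1/3}L^{2/3})^{3/4}=C\sqrt{kL}.
\]
But $i_0\asymp\log N/\log\log N$, which contradicts $k/k_L\to0$.

Hence $\Gamma^*\le\sqrt\eta$ up to step $n$. By \eqref{control}, $\chi([x_1,n))=\|b\|_2^2/p=o(N)$. So $|q|\le\varepsilon+o(1)$ whp.\qed

\subsection*{Proof of Theorem \ref{t4}(b)}

Put $B=\lfloor(L-9)/2\rfloor\ge L/12$ and $D=\log^{(1-\kappa)/2}N$. Then $k/(D\log N)\to\infty$. The rule uses one blank state with estimate $0$ and two states for the seed. Every other state is a pair of a color and a sign, and its estimate is that sign. There are two spreading colors, $B$ block colors and one final color, for a total of $2B+9\le L$ states. The \emph{score} of a set of nodes is the sum of $s_y\hat s_y$ over it.

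Put $x_1=\lceil2p^{-1}\log N\rceil$, and leave the nodes of $[2,x_1)$ blank. By \eqref{basic}, each later node $x\le n$ has a parent before $x_1$ except with probability $O(N^{-2})$. By Lemma \ref{parents}(i), we may thus treat the nodes of $[x_1,x)$ as independent parents of $x$, each with probability $p$, at a total cost $o(1)$ in probability.

\paragraph{Spreading.}
A node of $[x_1,2x_1)$ adjacent to the seed copies its vote and takes color $0$. The others stay blank. Adjacency has probability $p/Z_x=(1+o(1))p$. So whp color $0$ has size at most $\nu=C\log N$ and score at least $S=c\log N$.

Next come windows $j=1,\dots,j_1$ of $\lceil D/p\rceil$ steps each, where $j_1$ is the largest integer with $(4D)^{j_1}\nu\le1/p$. In window $j$, a node with exactly one parent of color $j-1$ modulo $2$ copies its vote and takes color $j$ modulo $2$. The others stay blank.

We show by induction that, after window $j$, its color has size at most $(4D)^j\nu$ and score at least $(\theta D/6)^jS$. Suppose the previous color has size $\nu'\le1/p$ and score $S'>0$. The number of new nodes has mean and variance at most $2D\nu'$. Their score has mean at least $\theta DS'/3$ and variance at most $2D\nu'$. Older nodes of the same color add at most $(4D)^{j-2}\nu$ to the size, and they have nonnegative total score. By Chebyshev's inequality, the induction fails at step $j$ with probability at most
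\[
\frac{C(4D)^j\nu}{(\theta D/6)^{2j}S^2}+\frac C{(4D)^j\nu}.
\]
These probabilities sum to $o(1)$.

Call the color of window $j_1$ block $0$, and let $\mu_0$ be $p$ times its score. Since $j_1=O(\log N/\log\log N)$,
\[
\mu_0\ge\frac cD(\theta/24)^{j_1}\ge\exp(-C\log N/\log\log N).
\]

\paragraph{Amplification.}
For a large constant $A$, put $\lambda=(A\log N/(B\log\log N))^2$, which tends to infinity. Divide the next nodes into blocks $1,\dots,B$ of $\lceil\lambda/p\rceil$ steps each. A node of block $i$ takes that block's color. Its sign is the majority vote of its parents in blocks $i-1$ and $i$, with a fair coin for ties. Let $\mu_i$ be $p$ times the score of block $i$.

The pool of possible voters has size at most $3\lambda/p$. When its score is $S'\ge0$, Poisson approximation and \eqref{psi} show that the next node has mean score at least $c\min(1,pS'/\sqrt\lambda)-O(kp)$. Let $f$ solve $f'=\frac c2\min(1,f/\sqrt\lambda)$ with $f(0)=\mu_{i-1}/2\ge N^{-o(1)}$. We use \eqref{azuma} and induction on the steps, as in Appendix \ref{appD}. After $s/p$ steps, $p$ times the score of block $i$ is at least $f(s)-f(0)-N^{-1/3}$. Indeed, this bound keeps $pS'$ above $f(s)$, and hence the drift above $\frac32f'(s)$.

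Either $f$ grows exponentially throughout $[0,\lambda/2]$, or it grows at rate $c/2$ throughout $[\lambda/2,\lambda]$. In both cases
\[
\mu_i\ge\min\big(\mu_{i-1}e^{c_1\sqrt\lambda},\,c_1\lambda\big),
\]
with $c_1>0$ independent of $A$. Since $B\sqrt\lambda=A\log N/\log\log N$, a large $A$ gives $\mu_B\ge c_1\lambda$.

\paragraph{The remaining nodes.}
Every later node takes the final color and the majority vote of its parents in block $B$. By \eqref{psi}, each such node up to $n$ is correct with probability $1-o(1)$. The previous stages used
\[
p^{-1}O(D\log N+B\lambda)=p^{-1}O(D\log N+k_L)=o(N)
\]
steps. Therefore $\langle q\rangle\ge1-2\varepsilon-o(1)$.\qed

\end{document}
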